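\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Sharp rates for the Bayes interpretation of stacking\\ when the models are misspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacking has a Bayes interpretation when its leave-one-out criterion approximates a posterior risk. We determine how good this approximation is under squared error when every model in the stack may be wrong, the priors are arbitrary, and the posteriors need not converge. For compact, continuous models we prove $L^2$ convergence, uniformly over bounded weights, under a fourth moment condition on the response.

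We then give finite sample bounds. For $J$ models of dimensions $d_1,\ldots,d_J$, the mean squared error of the approximation is at most a constant times $\rho=\sum_j\sqrt{d_j/n}$. The worst-case probability of an error of size $t$ has exact order $\min\{1,\rho\,t^{-2/(1+\alpha)}\}$, where $\alpha\in[0,1]$ measures how well the likelihood determines the regression function. In particular, cross-validation can be off by $n^{-1/4}$ with probability bounded away from zero in problems where the training error is accurate to $n^{-1/2}$. In the worst case, stacking is asymptotically Bayes if and only if $\sum_j\sqrt{d_j}=o(\sqrt n)$.
\end{abstract}

\section{Introduction}\label{intro}

Stacking, due to \citet{wolpert} and \citet{breiman}, predicts with a linear combination $\hat f_w=\sum_{j=1}^J w_j\hat f_j$ of the predictors from models $M_1,\ldots,M_J$. Given data $\bm Z=(Z_1,\ldots,Z_n)$ with $Z_i=(X_i,Y_i)$, the weights $\hat w$ minimize
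\[
\CV_n(w)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^J w_j\hat f_{j,-i}(X_i)\Big)^2
\]
over a set $W$, where $\hat f_{j,-i}$ is computed without $Z_i$. A Bayesian would instead minimize the posterior risk for a future observation $(X_*,Y_*)$,
\[
R_n(w)=E\big[(Y_*-\hat f_w(X_*))^2\mid\bm Z\big].
\]
In an $\mathcal M$-complete problem this expectation refers to a belief model that need not be on the list. \citet{bernardo} and \citet{clyde} proposed $\CV_n$ as a substitute for $R_n$. The main theorem of \citet[Theorem 2.1]{le} states that $R_n(w)-\CV_n(w)\to0$ in $L^2$ for each fixed $w$, when the $\hat f_j$ are posterior predictive means, the belief model is a mixture of the $M_j$, and the response has $4+\epsilon$ moments. Their results are the usual justification for Bayesian stacking, see \citet{yao}.

Since $\hat w$ depends on the data, convergence for fixed $w$ is not enough. We study
\begin{equation}\label{delta}
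\Delta_n=\sup_{w\in W}|R_n(w)-\CV_n(w)|,\qquad
\Reg_n=R_n(\hat w)-\min_{w\in W}R_n(w)\le2\Delta_n .
\end{equation}
The difficulty is misspecification, which is present even for a mixture of the $M_j$, because data from one model are fed to all the others. Le and Clarke apply the martingale convergence theorem under $M_j$ and carry the conclusion to the other models through common null sets. However, the laws of the infinite data sequence are typically mutually singular, and a misspecified posterior can oscillate forever \citep{berk}. In fact, two examples in the Appendix show that their statement needs repair. With a deterministic design, the risk at the single next design point cannot be the target, so we average over the design. Also, some condition on how the models depend on their parameters is needed, even without covariates.

Other work on leave-one-out methods for Bayes predictors excludes oscillation by assumption. \citet{watanabe} treats singular analytic models in which all optimal parameters give the same distribution. \citet{zulj} prove an oracle property for stacks of linear regressions with normal priors. \citet{kepplinger} obtain a uniform root-$n$ theory under misspecification, assuming a unique optimum, positive curvature and a locally positive prior density. \citet{nagayasu} allow several optimal distributions, but study the free energy and the generalization loss. Closest in spirit to our work are the `sanity-check' bounds of \citet{kearns}. These say that leave-one-out is not much less accurate than the training error, for training error minimizers and certain Bayesian classifiers. Such rules are trained with the loss by which they are judged, so deleting a point can only increase the loss at that point. A posterior mean from a general likelihood, judged by squared error, has no such monotonicity, and we shall see that it can fail the sanity check.

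We make three contributions. (1) We prove $E\Delta_n^2\to0$ for compact, continuous models, with beliefs that may lie outside the list, under the weakest possible moment condition. The Kullback--Leibler divergences need not even be finite. (2) We give finite sample bounds that are free of the priors and allow the number and the dimensions of the models to grow. (3) We show that the resulting tail bound is sharp up to constants, simultaneously in the sample size, the number of models, their dimensions and the size of the error. This gives the exact condition under which stacking is asymptotically Bayes in the worst case.

Section \ref{upper} contains the convergence theorem and the finite sample bounds. Section \ref{lower} contains the lower bounds, and Section \ref{disc} some concluding remarks.

\section{Approximating posterior risk with misspecified models}\label{upper}

Model $M_j$ consists of densities $p_j(y\mid x,\theta)$, $x\in\mathcal X$, $\theta\in\Theta_j$, with respect to a $\sigma$-finite measure $\mu$ on $\mathbb R$, together with an arbitrary prior. Let $f_j(x,\theta)$ be the mean of $p_j(\cdot\mid x,\theta)$. Write $\Pi_j$ for the posterior and $\Pi_{j,-i}$ for the posterior without $Z_i$. The Bayes predictors are
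\[
\hat f_j(x)=\int f_j(x,\theta)\,\Pi_j(d\theta),\qquad
\hat f_{j,-i}(x)=\int f_j(x,\theta)\,\Pi_{j,-i}(d\theta).
\]

The belief model says that there is a random sequence of distributions $Q=(Q_1,Q_2,\ldots)$, given which the $Z_i$ are independent with $Z_i\sim Q_i$. Given $Q$, the future observation is independent of $\bm Z$ and has distribution $n^{-1}\sum_{i\le n}Q_i$. Equal $Q_i$ give exchangeable data. If $X_i=x_i$ under $Q_i$, we have a deterministic design. A nonrandom $Q$ gives the frequentist setting, and drawing $Q$ from the priors of the $M_j$ gives the beliefs of Le and Clarke. We write $E_Q$ for expectation given $Q$.

Throughout, $K\ge1$ is a constant, $|f_j|\le K$, and $W$ is a compact subset of $\{w:\sum_j|w_j|\le K\}$. Thus the weights may be negative and need not sum to one. The responses lie almost surely in a set $\mathcal Y$, and on $\mathcal X\times\mathcal Y$ we can write
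\[
\log p_j(y\mid x,\theta)=h_j(x,y)+L_j(x,y,\theta),\qquad |L_j(x,y,\theta)|\le G_j(x,y),
\]
with $h_j$ finite and $1\le G_j<\infty$. All suprema are assumed measurable. The letter $C$ denotes constants that depend only on $K$.

Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent random signs. We say that a class $\mathcal G$ of functions has \emph{dimension at most $d$} if, for all points $z_i$ and real numbers $a_i$,
\begin{equation}\label{dim}
E\sup_{g\in\mathcal G}\Big(\sum_{i=1}^n\varepsilon_ia_ig(z_i)\Big)^2\le d\sum_{i=1}^na_i^2 .
\end{equation}
This is a form of Rademacher complexity, and $d$ may depend on $n$. A class of $N$ functions bounded by one has dimension at most $4\log(2N)$, by the maximal inequality for sub-Gaussian variables. By chaining, a class bounded by one has dimension $O(p)$ if it is VC-subgraph of index $p$, or if it is uniformly Lipschitz in a parameter ranging over the unit ball of $\mathbb R^p$, see \citet{vdv}.

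We need two lemmas. The first compares both $R_n$ and $\CV_n$ with the training error $T_n(w)=n^{-1}\sum_i(Y_i-\hat f_w(X_i))^2$, as in \citet{kearns}. Put
\[
v_i=1+|Y_i|,\quad \delta_{ij}=|\hat f_j(X_i)-\hat f_{j,-i}(X_i)|,\quad
\delta_i=\max_j\delta_{ij},\quad A=\frac1n\sum_{i=1}^nv_i\delta_i .
\]

\begin{lem}\label{reduce}
Suppose $\{f_j(\cdot,\theta):\theta\in\Theta_j\}$ has dimension at most $Kd_j$, where $d_j\ge1$, and let $\beta=\max_{i\le n}Ev_i^4<\infty$. Then $\sup_W|T_n-\CV_n|\le CA$, and
\[
E\sup_W|R_n-T_n|^2\le C\beta\min\Big\{1,\frac1n\sum_{j=1}^Jd_j\Big\}.
\]
\end{lem}

\begin{proof}
All stacked predictions lie in $[-K^2,K^2]$. On this interval $\varphi_i(a)=(Y_i-a)^2-Y_i^2$ is $Cv_i$-Lipschitz, which gives the first claim.

Let $\mathcal H$ consist of the functions $\sum_jw_j\int f_j(\cdot,\theta)P_j(d\theta)$, where $w\in W$ and the $P_j$ are any probability measures. Conditioning on $(Q,\bm Z)$ shows that $\sup_W|R_n-T_n|\le E(U\mid\bm Z)$, where
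\[
U=\sup_{g\in\mathcal H}\Big|\frac1n\sum_{i}\big\{(Y_i-g(X_i))^2-E_Q(Y_i-g(X_i))^2\big\}\Big|.
\]
So it suffices to bound $EU^2$. Each loss is at most $Cv_i^2$, whence $EU^2\le C\beta$. For the other bound, split the loss as $Y_i^2+\varphi_i(g(X_i))$. The first part contributes at most $C\beta/n$. To the second we apply symmetrization, given $Q$, and then the contraction inequality \citep[Theorem 4.12]{ledoux}. The latter says that applying $1$-Lipschitz maps vanishing at zero to the coordinates of a bounded set $\mathcal T\subset\mathbb R^n$ multiplies $E\sup_{t\in\mathcal T}(\sum_i\varepsilon_it_i)^2$ by at most four. The second part therefore contributes at most
\[
\frac C{n^2}E\sup_{g\in\mathcal H}\Big(\sum_i\varepsilon_iv_ig(X_i)\Big)^2
\le\frac C{n^2}\sum_jE\sup_{\theta}\Big(\sum_i\varepsilon_iv_if_j(X_i,\theta)\Big)^2
\le\frac{C\beta}n\sum_jd_j.\qedhere
\]
\end{proof}

It remains to control $A$. For this we fix $Q$ and one model, and drop the index $j$. Given $x$ and a probability measure $\Pi$ on $\Theta$, let $\Pi^y(d\theta)\propto e^{L(x,y,\theta)}\Pi(d\theta)$ be its update by the response $y$. Define
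\[
\lambda(y)=L(x,y,\theta)-L(x,y,\theta'),\qquad
D(y,y')=\int\{L(x,y,\theta)-L(x,y',\theta)\}\,(\Pi^y-\Pi^{y'})(d\theta).
\]
Thus $\lambda$ is a log likelihood ratio, and $D$ is the sum of the two Kullback--Leibler divergences between $\Pi^y$ and $\Pi^{y'}$. Write $\langle\cdot\rangle$ for the average over independent $\theta,\theta'\sim\Pi$. The squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most $2$, and at most either divergence.

Let $Y_i'$ be a new draw from $Q_i(\cdot\mid X_i)$, conditionally independent of everything else given $X_i$, and let $Z_i'=(X_i,Y_i')$. Let $D_i$ be $D(Y_i,Y_i')$ computed with $x=X_i$ and $\Pi=\Pi_{-i}$. Part (b) below is a weighted, conditional form of the known identity between the generalization gap of a Gibbs posterior and a symmetrized divergence \citep{wang,aminian}.

\begin{lem}\label{swap}
(a) If $G(x,y)\le B$ and $G(x,y')\le B$, then
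\[
D(y,y')\ge\tfrac12e^{-2B}\big\langle(\lambda(y)-\lambda(y'))^2\big\rangle,\qquad
H^2(\Pi^y,\Pi)\le\tfrac12e^{2B}\big\langle\lambda(y)^2\big\rangle .
\]
(b) Let $\omega_i=\omega(X_i,Y_i,Y_i')\ge0$, where $\omega$ is symmetric in its last two arguments and $E_Q\,\omega_iG(Z_i)<\infty$. Then
\[
\sum_{i=1}^nE_Q\,\omega_iD_i\le4E_Q\sup_\theta\Big|\sum_{i=1}^n\varepsilon_i\omega_iL(Z_i,\theta)\Big| .
\]
\end{lem}

\begin{proof}
(a) For functions $g_0,g_1$ on $\Theta$ bounded by $B$, let $P_t\propto e^{(1-t)g_0+tg_1}\Pi$. The sum of the two divergences between $P_0$ and $P_1$ is
\[
\int(g_1-g_0)\,d(P_1-P_0)=\int_0^1\Var_{P_t}(g_1-g_0)\,dt .
\]
Since $e^{-2B}\le dP_t/d\Pi\le e^{2B}$, the integrand is within a factor $e^{2B}$ of $\Var_\Pi(g_1-g_0)$. Take $g_1=L(x,y,\cdot)$, and take $g_0=L(x,y',\cdot)$ or $g_0=0$.

(b) Exchanging $Y_i$ and $Y_i'$ preserves the joint distribution, $\omega_i$ and $\Pi_{-i}$. Hence
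\[
E_Q\,\omega_iD_i=2E_Q\int\omega_i\{L(Z_i,\theta)-L(Z_i',\theta)\}\,\Pi_{-i}^{Y_i}(d\theta).
\]
The measure $\Pi_{-i}^{Y_i}$ is the full posterior, which does not depend on $i$. So the sum over $i$ is at most $2E_Q\sup_\theta\sum_i\omega_i\{L(Z_i,\theta)-L(Z_i',\theta)\}$. The same exchanges allow us to insert the signs $\varepsilon_i$, and the triangle inequality finishes the proof.
\end{proof}

Our first theorem is a corrected and strengthened form of Theorem 2.1 of Le and Clarke.

\begin{thm}\label{consistency}
Let $J$, $W$ and the densities $p_j$ be fixed, and let $\mu$ be concentrated on $\mathcal Y$. Assume
\begin{description}
\item[(i)] $\mathcal X$ and the $\Theta_j$ are compact metric spaces, each $f_j$ is continuous, and $p_j(y\mid x,\theta)$ is positive and continuous in $(x,\theta)$ for each $y\in\mathcal Y$,
\item[(ii)] for almost every $Q$, the distributions $Q_i(\cdot\mid x)$ have a common $\mu$-density $q(y\mid x)$ that is positive and continuous in $x$ for each $y\in\mathcal Y$, and
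\item[(iii)] $\sup_iEY_i^4<\infty$.
\end{description}
Then $E\Delta_n^2\to0$ and $E\,\Reg_n^2\to0$. This holds for all priors, even if they change with $n$.
\end{thm}

\begin{proof}
In the first three steps we fix $Q$ and $j$. Take $h=0$ and $G(y)=1+\max_{x,\theta}|\log p(y\mid x,\theta)|$, and let $q_0(y)=\min_xq(y\mid x)>0$.

{\it Step 1: Replacing a response has little effect on the posterior.}
We use Lemma \ref{swap}(b) with
\[
\omega(x,y,y')=\frac{q_0(y)}{q(y\mid x)G(y)}\cdot\frac{q_0(y')}{q(y'\mid x)G(y')},
\]
so that $|\omega_iL(Z_i,\theta)|\le1$. Let $m_\eta(y)$ be the maximum of $|\lambda(y)|$ over all $x$ and all $\theta,\theta'$ at distance at most $\eta$. If $\Theta$ has an $\eta$-net with $N_\eta$ points, then
\[
\frac1n\sum_iE_Q\,\omega_iD_i\le4\sqrt{N_\eta/n}+4\int\frac{m_\eta}{G}\,q_0\,d\mu .
\]
We have $m_\eta\le2G$, and $m_\eta\to0$ pointwise as $\eta\to0$. Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero.

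{\it Step 2: Two posterior draws make nearly the same prediction.}
Let $d\nu=q_0G^{-1}e^{-2G}d\mu$ and
\[
\Phi(x,\theta,\theta')=\iint(\lambda(y)-\lambda(y'))^2\,\nu(dy)\,\nu(dy').
\]
By dominated convergence $\Phi$ is continuous. If $\Phi=0$, then $\lambda$ is constant $\mu$-almost everywhere. The two densities are then proportional, hence equal, and $f(x,\theta)=f(x,\theta')$. By compactness, for each $\eta>0$ there is a finite $\kappa_\eta$ with
\[
|f(x,\theta)-f(x,\theta')|\le\eta+\kappa_\eta\Phi(x,\theta,\theta')\quad\text{for all }x,\theta,\theta' .
\]
Let $\langle\cdot\rangle_i$ refer to $x=X_i$ and $\Pi=\Pi_{-i}$. Lemma \ref{swap}(a), with $B=G(y)+G(y')$, gives $E_Q\langle\Phi\rangle_i\le2E_Q\,\omega_iD_i$. Step 1 now yields
\begin{equation}\label{spread}
\frac1n\sum_iE_Q\big\langle|f(X_i,\theta)-f(X_i,\theta')|\big\rangle_i\to0 .
\end{equation}

{\it Step 3: Deleting an observation has little effect on the prediction.}
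If $G(Y_i)\le B$, the full posterior has density at most $e^{2B}$ with respect to $\Pi_{-i}$. Therefore
\[
E_Q\,\delta_{ij}\le e^{2B}E_Q\big\langle|f(X_i,\theta)-f(X_i,\theta')|\big\rangle_i+2K\sup_x\int_{G>B}q(y\mid x)\,\mu(dy).
\]
The last integral is continuous in $x$ by Scheff\'e's lemma and decreases to zero as $B\to\infty$. By Dini's theorem it does so uniformly. With \eqref{spread}, this gives $n^{-1}\sum_iE_Q\,\delta_{ij}\to0$.

{\it Step 4: Conclusion.}
Since $\delta_{ij}\le2K$ and $J$ is fixed, dominated convergence in $Q$ gives $n^{-1}\sum_iE\delta_i^4\to0$. By the Jensen and Cauchy--Schwarz inequalities, $EA^2\le(\beta\,n^{-1}\sum_iE\delta_i^4)^{1/2}\to0$. Next, $\{f_j(\cdot,\theta)\}$ is compact in the uniform norm. If it has an $\eta$-net of $N'_\eta$ of its elements, its dimension is at most $2K^2N'_\eta+2\eta^2n$. So we may take $d_j=o(n)$ in Lemma \ref{reduce}, and the theorem follows from \eqref{delta}.
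\end{proof}

\begin{rem}
When the belief model is a mixture of the $M_j$, (ii) follows from (i). The exponent in (iii) cannot be lowered. For independent observations from a known distribution with $EY^2<\infty=EY^4$, the risk $R_n$ is bounded and $\CV_n$ is not in $L^2$.
\end{rem}

We turn to rates. Now neither compactness nor continuity is required, and everything except $K$ may depend on $n$.

\begin{thm}\label{rate}
Let $\alpha\in[0,1]$ and $d_1,\ldots,d_J\ge1$, and put $\rho=\sum_{j=1}^J\sqrt{d_j/n}$. Assume the following for each $j$, almost every $Q$, each $i\le n$ and $Q_i$-almost every $x$. In (ii) and (iii), moments refer to $Y\sim Q_i(\cdot\mid x)$.
\begin{description}
\item[(i)] The classes $\{f_j(\cdot,\theta)\}$ on $\mathcal X$ and $\{L_j(\cdot,\theta)/G_j\}$ on $\mathcal X\times\mathcal Y$ have dimension at most $Kd_j$.
\item[(ii)] $E\{Y^4+G_j(x,Y)^4\}\le K$.
\item[(iii)] Either (a) $p_j(y\mid x,\theta)\mu(dy)\le KQ_i(dy\mid x)$ for all $\theta$, or (b) for all $\theta,\theta'$, the standard deviation $\sigma$ of $\lambda(Y)$ satisfies
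\[
\{E\lambda(Y)^4\}^{1/4}\le K\sigma,\qquad|f_j(x,\theta)-f_j(x,\theta')|\le2K\sigma^\alpha .
\]
\end{description}
Then, for all priors,
\begin{equation}\label{main}
E\Delta_n^r\le C\min\{1,\rho\}\qquad\text{whenever }\ \frac2{1+\alpha}\le r\le2 .
\end{equation}
\end{thm}

We take $\sigma^0=1$, so the last inequality in (iii) is automatic for $\alpha=0$. In particular, it is not needed for the bound $E\Delta_n^2\le C\rho$.

\begin{proof}
Fix $Q$. In the first two steps we also fix $j$, $i$, $x$ and an arbitrary $\Pi$, and $E$ refers only to independent $Y,Y'\sim Q_i(\cdot\mid x)$. Put
\[
v=1+|Y|,\quad H=H(\Pi^Y,\Pi),\quad V=\Var_\Pi f(x,\theta),\quad\mathcal D=E\{vD(Y,Y')\},
\]
and let $\bar f=\int f(x,\theta)\Pi(d\theta)$.

{\it Step 1: Replacement controls deletion.} We claim that
\begin{equation}\label{claim}
E(vH^2)\le C\mathcal D,\qquad V\le C\mathcal D^\alpha .
\end{equation}

Suppose (iii)(a) holds. Write $p_\theta=p(\cdot\mid x,\theta)$ and $\bar p=\int p_\theta\,\Pi(d\theta)$. Then $\Pi=\int\Pi^{y'}\bar p(y')\mu(dy')$. By the convexity of $H^2$ and (iii)(a), we have $H^2(\Pi^y,\Pi)\le K\,ED(y,Y')$, which gives the first claim. By Cauchy--Schwarz, (iii)(a) and (ii),
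\[
(f(x,\theta)-\bar f)^2\le\int y^2(\sqrt{p_\theta}+\sqrt{\bar p})^2d\mu\int(\sqrt{p_\theta}-\sqrt{\bar p})^2d\mu\le C\int(\sqrt{p_\theta}-\sqrt{\bar p})^2d\mu .
\]
Integrating over $\theta$ gives $V\le C\int H^2(\Pi^y,\Pi)\bar p(y)\mu(dy)\le C\,EH^2\le C\mathcal D$. Since also $V\le K^2$, the second claim follows.

Suppose (iii)(b) holds. Let $B^4=32K^5$ and $I=\{y\in\mathcal Y:G(x,y)\le B\}$. By (ii), $P(Y\notin I)\le1/(32K^4)$. The variable $(\lambda(Y)-\lambda(Y'))^2$ has mean $2\sigma^2$. By Cauchy--Schwarz, the event that $Y$ or $Y'$ lies outside $I$ contributes at most $(2K\sigma)^2\{2P(Y\notin I)\}^{1/2}\le\sigma^2$ to this mean. So the event $\{Y,Y'\in I\}$ contributes at least $\sigma^2$, and the first inequality of Lemma \ref{swap}(a) gives
\[
\langle\sigma^2\rangle\le2e^{2B}ED(Y,Y')\le C\mathcal D .
\]
By Jensen's inequality, $V\le2K^2\langle\sigma^{2\alpha}\rangle\le C\mathcal D^\alpha$. The second inequality of Lemma \ref{swap}(a) gives
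\[
E\{H^2(\Pi^{Y'},\Pi)1_I(Y')\}\le\tfrac12e^{2B}K^2\langle\sigma^2\rangle\le C\mathcal D .
\]
Now multiply $H^2\le2D(Y,Y')+2H^2(\Pi^{Y'},\Pi)$ by $v1_I(Y')$ and take expectations. Since $Y$ and $Y'$ are independent, $P(Y'\in I)\ge1/2$ and $Ev\le C$, we get $E(vH^2)\le C\mathcal D$. This proves \eqref{claim}.

{\it Step 2: The effect of one observation on the prediction.}
Let $\psi=d\Pi^Y/d\Pi$. The prediction at $x$ changes by $\delta=|\int(f-\bar f)(\psi-1)\,d\Pi|$. From $\psi-1=2(\sqrt\psi-1)+(\sqrt\psi-1)^2$ we obtain
\[
\delta\le2H\sqrt V+2KH^2 .
\]
Let $r_0=2/(1+\alpha)$. By \eqref{claim} and the weighted arithmetic--geometric mean inequality,
\[
(H\sqrt V)^{r_0}\le C(H^2)^{1/(1+\alpha)}\mathcal D^{\alpha/(1+\alpha)}\le C(H^2+\mathcal D).
\]
Also $H^{2r_0}\le2H^2$ and $\delta\le2K$. Using \eqref{claim} again, we conclude that
\begin{equation}\label{one}
E(v\delta^r)\le C\mathcal D\qquad\text{for }r_0\le r\le2 .
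\end{equation}

{\it Step 3: Summing over the observations.}
Condition on $X_i$ and the other observations, and apply \eqref{one} with $\Pi=\Pi_{j,-i}$. With $\omega_i=2+|Y_i|+|Y_i'|$, this gives $E_Q\,v_i\delta_{ij}^r\le CE_Q\,\omega_iD_i$. Apply Lemma \ref{swap}(b), and then \eqref{dim} with $a_i=\omega_iG_j(Z_i)$. By (i) and (ii),
\[
\frac1n\sum_iE_Q\,v_i\delta_{ij}^r\le\frac Cn\Big(d_j\sum_iE_Q\,\omega_i^2G_j(Z_i)^2\Big)^{1/2}\le C\sqrt{d_j/n}.
\]
Summing over $j$, we see that $A_r=n^{-1}\sum_iv_i\delta_i^r$ satisfies $E_QA_r\le C\rho$.

{\it Step 4: Conclusion.}
Let $\bar v=n^{-1}\sum_iv_i\ge1$. H\"older's inequality gives $A^r\le\bar v^{\,r-1}A_r\le\bar vA_r$, and $A_r\le C\bar v$. So $E_QA^r\le C$, and
\[
E_QA^r\le E_Q\bar v\;E_QA_r+\{\Var_Q(\bar v)\,E_QA_r^2\}^{1/2}\le C(\rho+n^{-1/2})\le C\rho .
\]
Finally $\sum_jd_j/n\le\rho^2$, so Lemma \ref{reduce} gives $E\sup_W|R_n-T_n|^r\le C\min\{1,\rho\}^r$. Together with $\sup_W|T_n-\CV_n|\le CA$, this proves \eqref{main}.
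\end{proof}

\begin{rem}
Consider the models $Y=f_j(x,\theta)+N(0,1)$. Take $L_j=yf_j-f_j^2/2$ and $G_j=C(1+|y|)$. By contraction, the dimension of $\{L_j/G_j\}$ is at most a constant times that of $\{f_j\}$. Moreover $\lambda(y)=(f-f')\{y-(f+f')/2\}$, where $f$ and $f'$ are the two means. So (ii) and (iii) hold with $\alpha=1$ as soon as the true conditional fourth moments are bounded above and the true conditional variances are bounded away from zero. Then $E\,\Reg_n\le C\rho$. The errors need not be normal, and the $f_j$ may be any bounded, non-identifiable families, such as trees or neural networks.
\end{rem}

\begin{rem}\label{berkrem}
The following version of the example of \citet{berk} shows what can go wrong. Let the $Y_i$ be known to be independent fair signs. Take one model, with weight one, in which $Y=\pm1$ has mean $\theta\in\{-1/2,1/2\}$ and the prior is uniform. If $\sum_iY_i=0$, then $\hat f=0$ and $\hat f_{-i}=-Y_i/4$, so $\CV_n-R_n=9/16$. This happens infinitely often, and for even $n$ it has probability of order $n^{-1/2}$. Hence Theorem \ref{consistency} has no almost sure version, and the power of $n$ in \eqref{main} is attained by one fixed model. If instead $Y_i\equiv1$ and the prior odds on $\theta=-1/2$ are $3^n$, the same error occurs with certainty. So Assumption (iii) of Theorem \ref{rate} cannot be dropped.
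\end{rem}

Squared error entered only through Lemma \ref{reduce}. That proof applies to any loss with $|\ell(y,0)|\le C(1+y^2)$ that is $C(1+|y|)$-Lipschitz in the prediction on $[-K^2,K^2]$. Both theorems therefore also hold for absolute error.

\section{How many models can be stacked?}\label{lower}

The bound \eqref{main} may look wasteful in two ways. It adds the $\sqrt{d_j/n}$, whereas Lemma \ref{reduce} adds their squares. And for $\alpha<1$ it allows errors much larger than $n^{-1/2}$ to be typical, even for two models of bounded dimension. We show that neither feature can be removed.

\begin{thm}\label{sharp}
There are absolute constants $K_0,n_0,t_0,c>0$ with the following property. Let $n\ge n_0$, $J\ge2$, $d_1,\ldots,d_J\ge1$ and $\alpha\in[0,1]$, and let $W$ be the simplex.
\begin{description}
\item[(i)] For each $0<t\le t_0$, there is a problem satisfying the assumptions of Theorem \ref{rate} with $K=K_0$ in which
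\[
P(\Delta_n\ge t)\ge c\min\{1,\rho\,t^{-2/(1+\alpha)}\}.
\]
\item[(ii)] There is such a problem in which $P(\Reg_n\ge c)\ge c\min\{1,\rho\}$, whichever minimizer $\hat w$ is used.
\end{description}
In these problems $Q$ is nonrandom and one of the listed models is the true distribution. The design can be taken to be either random or deterministic.
\end{thm}

\begin{proof}
Here $c$ and the constants in $O(\cdot)$ are absolute. Let $s_0$ be a sufficiently small absolute constant, let $n_0=9/s_0^4$, and fix a scale $s$ with $\sqrt3\,n^{-1/4}\le s\le s_0$. The responses $Y_i$ and all coordinates of the covariates will be independent fair signs. Thus $\mathcal Y=\{-1,1\}$. Let $\mu$ be counting measure on $\{-1,0,1,8\}$.

{\it Step 1: A model of dimension $d$ whose posterior has width $s$.}
Let $1\le d\le ns^4/9$. Choose an integer $u$ of the same parity as $n$ with $\sqrt{nd}\le u\le2\sqrt{nd}$. Let $S$ be a sum of $n$ fair signs and put $N=\lfloor1/P(S\ge u)\rfloor$. The Appendix shows that $\log N=O(d)$.

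The model uses a covariate $x\in\{-1,1\}^N$ and has parameter $\theta=(k,\tau)\in\{1,\ldots,N\}\times[1,4]$. With $\eta=\tau x_k$, set
\[
p(y\mid x,\theta)=\tfrac14e^{\eta y-4}\quad(y=\pm1),\qquad
f(x,\theta)=2+s^\alpha\sin(\eta/s)\in[1,3].
\]
The points $\pm1$ have total mass at most $1/2$ and contribute at most $1/4$ in absolute value to the mean. So there is a mass in $(0,1/2)$ at $8$ that makes the mean equal to $f$, and we put the remaining mass at $0$. Under the prior, $k$ is uniform and $\tau$ is independent of $k$, with density proportional to $\exp\{-u\tau-\tau^2/(2s^2)\}$ on $[1,4]$.

We check the assumptions of Theorem \ref{rate}. Take $L=\tau yx_k$ and $G=4$. Since $f=2+s^\alpha x_k\sin(\tau/s)$, the bound for finite classes shows that both classes in (i) have dimension $O(\log2N)=O(d)$. Assumption (ii) is clear. For (iii)(b), note that $|\lambda(Y)|=\sigma=|\eta-\eta'|$, and that the two means differ by at most $s^\alpha\min\{2,\sigma/s\}\le2\sigma^\alpha$.

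{\it Step 2: An event on which cross-validation is optimistic.}
Let $\xi_{ik}=Y_iX_{ik}$ and $S_k=\sum_i\xi_{ik}$. The $\xi_{ik}$ are independent fair signs, and they are independent of $(Y_1,\ldots,Y_n)$. Let $\mathcal S$ be the set of integers $m$ of the same parity as $n$ such that
\[
2\le s^2(m-u)\le3,\qquad s(m-u)\in[2\pi/3,\pi]\pmod{2\pi}.
\]
Let $\mathcal E$ be the event that, for some $k$,
\begin{equation}\label{event}
S_k\in\mathcal S,\qquad\max_{l\ne k}S_l<u,\qquad\sum_{l\ne k}e^{S_l-u}\le4 .
\end{equation}
A binomial calculation in the Appendix gives
\begin{equation}\label{prob}
P(\mathcal E)\ge c\,s^{-2}\sqrt{d/n}.
\end{equation}

Suppose \eqref{event} holds, and let $\phi=s(S_k-u)$. The density of $\Pi_{-i}$ at $(l,\tau)$ is proportional to
\[
\exp\{\tau(S_l-\xi_{il}-u)-\tau^2/(2s^2)\}.
\]
Since $\tau\ge1$, the indices $l\ne k$ have total probability at most $\sum_{l\ne k}e^{S_l-S_k+2}\le4e^{2-2/s^2}$. Given the index $k$, the distribution of $\tau$ is $N(s\phi-s^2\xi_{ik},s^2)$ conditioned on $[1,4]$. As $s\phi\in[2,3]$, the conditioning removes mass $O(e^{-c/s^2})$. A normal variable $\zeta$ with mean $a$ and variance one has $E\sin\zeta=e^{-1/2}\sin a$. Therefore, uniformly in $i$,
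\[
\hat f_{-i}(X_i)=2+s^\alpha\big\{e^{-1/2}X_{ik}\sin(\phi-s\xi_{ik})+O(e^{-c/s^2})\big\}.
\]
We have $S_k>0$, $\sin\phi\ge0$ and $\cos\phi\le-1/2$, so
\[
\frac1n\sum_i\xi_{ik}\sin(\phi-s\xi_{ik})=\frac{S_k}n\sin\phi\cos s-\cos\phi\sin s\ge\frac{\sin s}2 .
\]
Let $\bar Y=n^{-1}\sum_iY_i$. Since $e^{-1/2}/2>1/4$ and $s_0$ is small, it follows that
\begin{equation}\label{optimism}
\frac1n\sum_iY_i\hat f_{-i}(X_i)\ge2\bar Y+\frac{s^{1+\alpha}}4\qquad\text{on }\mathcal E .
\end{equation}

{\it Step 3: The stack.}
Label the models so that $d_1$ is smallest. Let $M_1$ consist of the true distribution alone, so that $\hat f_1=\hat f_{1,-i}=0$. For $j\ge2$, let $M_j$ be the model of Step 1 with $d=\min\{d_j,ns^4/9\}$, using its own block of covariates. The corresponding events $\mathcal E_j$ and the event $\{\bar Y\ge0\}$ are independent. By \eqref{prob} and $\sum_{j\ge2}\sqrt{d_j/n}\ge\rho/2$, the event $\mathcal F=\{\bar Y\ge0\}\cap\bigcup_{j\ge2}\mathcal E_j$ satisfies
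\begin{equation}\label{probF}
P(\mathcal F)\ge\tfrac12\Big(1-e^{-\sum_jP(\mathcal E_j)}\Big)\ge c\min\{1,\rho/s^2\}.
\end{equation}
On $\mathcal F$, by \eqref{optimism}, there is a $j\ge2$ for which
\[
\gamma=\frac1n\sum_iY_i\hat f_{j,-i}(X_i)\ge s^{1+\alpha}/4 .
\]
Let $w(a)$ give weight $a$ to this model and weight $1-a$ to $M_1$. Since $Y_*$ is a fair sign independent of $X_*$ and $\bm Z$,
\begin{equation}\label{quad}
R_n(w)=1+E\{\hat f_w(X_*)^2\mid\bm Z\},\qquad
\CV_n(w(a))=1-2a\gamma+\frac{a^2}n\sum_i\hat f_{j,-i}(X_i)^2 .
\end{equation}

{\it Step 4: Proof of (i).}
By \eqref{quad}, $g(a)=R_n(w(a))-\CV_n(w(a))$ equals $2a\gamma$ plus a multiple of $a^2$. Hence $2\gamma=4g(1/2)-g(1)\le5\Delta_n$, and $\Delta_n\ge s^{1+\alpha}/10$ on $\mathcal F$. Take $t_0=s_0^2/10$ and
\[
s=\max\big\{(10t)^{1/(1+\alpha)},\sqrt3\,n^{-1/4}\big\}\le s_0 .
\]
Then $\Delta_n\ge t$ on $\mathcal F$. If the first term is the maximum, $\rho/s^2\ge\rho\,t^{-2/(1+\alpha)}/100$. Otherwise $\rho/s^2\ge1/3$. In both cases \eqref{probF} gives (i).

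{\it Step 5: Proof of (ii).}
Take $s=s_0$, so that $s_0^2/4\le\gamma\le3$ on $\mathcal F$. All predictions of $M_2,\ldots,M_J$ lie in $[1,3]$. Taking $a=\gamma/9$ in \eqref{quad} gives $\CV_n(\hat w)\le1-\gamma^2/9$. On the other hand, $\CV_n(w)\ge1-6(1-w_1)$ on the simplex. So $1-\hat w_1\ge\gamma^2/54$. The Bayes action puts all its weight on $M_1$ and has risk one, whereas $R_n(\hat w)\ge1+(1-\hat w_1)^2$. With \eqref{probF}, this gives (ii).

Finally, by Fubini's theorem there is a value of $(X_1,\ldots,X_n)$ given which $\mathcal F$ still has the probability in \eqref{probF}. If we use it as a deterministic design, the assumptions of Theorem \ref{rate} and the identities \eqref{quad} continue to hold, and so do Steps 4 and 5.
\end{proof}

\begin{cor}\label{exact}
Fix $K\ge K_0$. Let $n\ge n_0$ and $J\ge2$, and take suprema over all problems satisfying the assumptions of Theorem \ref{rate} with given $K,\alpha,d_1,\ldots,d_J$. Then, up to factors depending only on $K$,
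\begin{gather*}
\sup P(\Delta_n\ge t)\asymp\min\{1,\rho\,t^{-2/(1+\alpha)}\}\qquad(0<t\le t_0),\\
\sup E\Delta_n^2\asymp\min\{1,\rho\},\qquad\sup E\Delta_n\asymp\min\{1,\rho\}^{(1+\alpha)/2}.
\end{gather*}
Moreover, $\sup E\,\Reg_n\to0$ if and only if $\sum_j\sqrt{d_j}=o(\sqrt n)$. For $\alpha=1$ we have $\sup E\,\Reg_n\asymp\min\{1,\rho\}$.
\end{cor}

\begin{proof}
The upper bounds follow from \eqref{main} and \eqref{delta} by the Markov and Jensen inequalities. The lower bound for the tail is Theorem \ref{sharp}(i). The lower bounds for the two moments follow from it with $t=t_0$ and with $t=t_0\min\{1,\rho\}^{(1+\alpha)/2}$. The lower bound for the regret follows from Theorem \ref{sharp}(ii).
\end{proof}

\section{Discussion}\label{disc}

The Bayes interpretation of stacking does not require the posteriors to converge. It is enough that each posterior is usually concentrated somewhere, and noise in the responses forces this whatever the prior.

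However, cross-validation can be a worse approximation to the posterior risk than the training error. For two models of bounded dimension, the training error is accurate to $n^{-1/2}$ by Lemma \ref{reduce}. The error of cross-validation can be of order $n^{-(1+\alpha)/4}$ with probability bounded away from zero. So for $\alpha<1$ there is no sanity-check bound in the sense of \citet{kearns}. For about $\sqrt n$ models of bounded dimension, the training error is still uniformly consistent. Stacking can then fail to be asymptotically Bayes, even when $\alpha=1$ and the true distribution is on the list.

These are worst-case statements, and the models and priors in Theorem \ref{sharp} depend on $n$. Our upper bounds require bounded regression functions and weights, and we have not tried to make their constants small. They also require a belief model, so they do not cover problems that are $\mathcal M$-open in the strong sense of Le and Clarke. For $\alpha<1$ and $\rho\le1$, we have placed the worst-case expected regret between multiples of $\rho$ and $\rho^{(1+\alpha)/2}$, but have not found its exact order.

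\appendix
\section*{Appendix}

\subsection*{The two examples in Section \ref{intro}}

First, take the single distribution $Y\sim N(0,x)$, and let the design alternate between $x=1$ and $x=2$. The Bayes predictor is zero and $\CV_n\to3/2$. The posterior risk at the next design point alternates between $1$ and $2$, so the difference does not tend to zero.

Second, suppose there are no covariates. Under $M_1$, $Y=0$. Under $M_2$, $Y=0$ with probability $1-\theta$, and otherwise $Y$ is exponential with mean $\theta^{-2}$. Let $\theta\sim\mathrm{Beta}(10,1)$, and let the belief model be the equal mixture of the two models. Then $EY^5<\infty$, and any preassigned moment can be made finite by increasing $10$. With probability at least $1/2$, all $n$ responses are zero. On this event the posterior of $\theta$ is $\mathrm{Beta}(10,n+1)$, so $\hat f_2=(n+10)/9$ and $\hat f_{2,-i}=(n+9)/9$. The posterior probability of $M_2$ is $O(n^{-10})$, and the first two predictive moments under $M_2$ are $O(n)$ and $O(n^3)$. For $w=(0,1)$ we get
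\[
R_n(w)-\CV_n(w)=(2n+19)/81+o(1)
\]
on this event. So the difference is not even bounded in probability.

\subsection*{The binomial estimates in the proof of Theorem \ref{sharp}}

We first bound $N$. Let $P'$ make the $n$ signs independent with mean $u/n$. A binomial distribution with an integer mean has that mean as a median, so $P'(S\ge u)\ge1/2$. The Kullback--Leibler divergence of $P'$ from $P$ is at most $u^2/n$. By the data processing inequality it is at least $\frac12\log\{1/P(S\ge u)\}-\log2$. Hence $\log N\le\log4+2u^2/n\le\log4+8d$. Also $P(S\ge u)\le1/2$, so $N\ge2$ and $1/2\le NP(S\ge u)\le1$.

Now we prove \eqref{prob}. Let $b(m)=P(S=m)$ for $m$ of the same parity as $n$. The ratio
\[
\frac{b(m+2)}{b(m)}=1-\frac{2m+2}{n+m+2}
\]
decreases in $m$. Comparison with a geometric series gives
\[
b(u)\ge\frac{2u+2}{n+u+2}\,P(S\ge u)\ge\frac un\,P(S\ge u)\ge\frac{\sqrt{d/n}}{2N}.
\]
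For $-n\le m\le2u$ the ratio is at least $1-12\sqrt{d/n}$, which is at least $1/2$ because $\sqrt{d/n}\le s_0^2/3$. Every $m\in\mathcal S$ has $0\le m-u\le3/s^2\le\sqrt{n/d}\le u$. Therefore
\[
b(m)\ge\big(1-12\sqrt{d/n}\big)^{\frac12\sqrt{n/d}}\,b(u)\ge e^{-12}b(u)\qquad(m\in\mathcal S).
\]
The numbers $s(m-u)$ cross the interval $[2/s,3/s]$ in steps of $2s$, so $|\mathcal S|\ge c/s^2$ when $s_0$ is small. Thus $NP(S\in\mathcal S)\ge c\,s^{-2}\sqrt{d/n}$.

The lower bound $1/2$ on the ratio also gives $b(u-2a)\le2^ab(u)$ for integers $a\ge1$. Hence
\[
E\big(e^{S-u}1_{\{S<u\}}\big)\le b(u)\sum_{a\ge1}(2e^{-2})^a\le\frac1{2N}.
\]
By Markov's inequality, $\sum_{l\ne k}e^{S_l-u}1_{\{S_l<u\}}$ exceeds $4$ with probability at most $1/8$. Moreover, $P(\max_{l\ne k}S_l<u)\ge(1-1/N)^{N-1}\ge1/e$. So the last two conditions in \eqref{event} hold together with probability at least $1/e-1/8>1/5$, and they are independent of $S_k$. The events \eqref{event} for different $k$ are disjoint. Therefore $P(\mathcal E)\ge NP(S\in\mathcal S)/5$, which proves \eqref{prob}.

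\end{document}
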